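# An Elementary Convergence Proof for a Smoothing Newton Method for the Generalized Complementarity Problem over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the superlinear convergence theorem of Ma, Sheng, and Yin for their smoothing Newton method. For continuously differentiable data, if every generalized Jacobian at an accumulation point of the iterates is nonsingular, then that point is a solution and the whole sequence converges to it superlinearly. Euler's identity for homogeneous functions replaces semismoothness theory, and no monotonicity assumption or assumption on the solution set is needed. The original global analysis rests on a nonsingularity lemma that is false. We recover well-definedness and global convergence under the original positive definiteness hypothesis, provided that singular Newton systems are solved by taking the solution of least norm.

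## 1. Introduction

Let $F,G:R^n\to R^n$ be continuously differentiable, and let $A\in R^{s\times n}$ and $B\in R^{t\times n}$. The generalized complementarity problem (GCP) over a polyhedral cone asks for $x\in R^n$ with

$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad F(x)^TG(x)=0, \tag{1}$$

where the cone and its dual are

$$\mathcal K=\{u\mid Au\ge0,\ Bu=0\},\qquad \mathcal K^\circ=\{A^T\lambda+B^T\nu\mid \lambda\in R^s_+,\ \nu\in R^t\}. \tag{2}$$

Ma, Sheng, and Yin [1] rewrite (1) as an equation $H(z)=0$, using a smoothing of the Fischer–Burmeister function [2] studied in [3]. They solve this equation by a variant of the method of Qi, Sun, and Zhou [4], in which the smoothing parameter is one of the unknowns. Their main result [1, Theorem 8] gives superlinear convergence to an accumulation point $z^*$ at which all elements of the generalized Jacobian $\partial H(z^*)$ are nonsingular.

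The proof in [1] follows the standard pattern of [4]. It first analyzes the Jacobian throughout the smooth region to obtain global convergence. It then uses a composition theorem for semismooth functions [5], the inverse bound and semismooth expansion of [6], and an error bound argument from [7]. The framework of Newton differentiability [8, 9] makes the local part shorter. It starts from a first-order expansion, which is verified by calculus rules, and the line search and smoothing parameter still need separate treatment.

We prove the full theorem (Theorem 6) by elementary calculus, with three simplifications.

- The smoothing function is positively homogeneous *jointly in the smoothing parameter and its two arguments*. Euler's identity therefore gives the required expansion of $H$ by multiplying an ordinary Taylor expansion by a bounded row vector. Semismoothness is never needed.
- This one expansion gives a two-sided error bound, acceptance of the unit step, and both convergence rates.
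- The hypothesis on $\partial H(z^*)$ already forces $H(z^*)=0$. The analysis of the Jacobian away from $z^*$ can therefore be dropped, together with its hypotheses and the assumption that the solution set is nonempty and bounded.

Several ingredients are familiar. The descent inequality, the lower bound on the smoothing parameter, and the argument with a rejected trial step are as in [1, 4]. The estimate for a full Newton step is the usual one [6, 8, 9]. Homogeneity of NCP-functions of two variables has been exploited before, in particular by Qi [10].

The third simplification also avoids an error: the nonsingularity statement [1, Lemma 3(ii)] is false (Remark 8). After proving the main theorem, we recover well-definedness and global convergence when $G'(x)F'(x)^{-1}$ is everywhere positive definite and least-norm Newton directions are used (Theorem 10). This supplement adapts Stewart's sign argument for weighted projections [11]. Related bounds for interior methods are in [12], and a different treatment of singular Newton matrices for polyhedral problems is in [13].

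Section 2 derives the expansion of $H$, and Section 3 recalls the algorithm. Section 4 contains the convergence theorems, and Section 5 concludes.

We use the Euclidean norm and write derivatives of scalar functions as rows. The first unit vector is $\mathbf e_1$, and $A_i$ is the $i$th row of $A$. Positive definite matrices need not be symmetric. Clarke's generalized Jacobian $\partial H(z^*)$ is the convex hull of the limits of $H'(z^j)$ as $z^j\to z^*$ through points of differentiability. We use only that it contains these limits.

## 2. Preliminaries

For $w=(\mu,a,b)\in R^3$, put $r=\sqrt{a^2+b^2}$ and

$$\phi(w)=\begin{cases}a+b-r,& r\ge\mu,\\[2pt] a+b-\dfrac{r^2}{2\mu}-\dfrac\mu2,& r<\mu.\end{cases} \tag{3}$$

**Lemma 1.** *The function $\phi$ is continuous. It is continuously differentiable near every $w\ne0$ with $\mu\ge0$, and at such a point*

$$\phi'(w)=\Big(\frac{p^2+q^2-1}{2},\ 1-p,\ 1-q\Big),\qquad (p,q)=\frac{(a,b)}{\max\{\mu,r\}}. \tag{4}$$

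*In particular, $p^2+q^2\le1$ and $\phi'$ is bounded. Moreover,*

$$\phi(w)=\phi'(w)\,w. \tag{5}$$

*Proof.* Differentiating the two branches gives (4). Their values and derivatives agree where $r=\mu>0$. Continuity at the origin follows from $|\phi(w)-a-b|\le\max\{\mu,r\}$. For (5), differentiate $\phi(\tau w)=\tau\phi(w)$ at $\tau=1$. ∎

For $z=(\mu,x,\lambda,\nu)\in R\times R^n\times R^s\times R^t$, define

$$w_i(z)=(\mu,\lambda_i,A_iF(x)),\qquad H(z)=\begin{pmatrix}e^\mu-1\\ \big(\phi(w_i(z))\big)_{i=1}^s\\ BF(x)\\ G(x)-A^T\lambda-B^T\nu\end{pmatrix}. \tag{6}$$

The equation $\phi(0,a,b)=0$ says that $a,b\ge0$ and $ab=0$. Hence, by (2), the solutions of the GCP are exactly the $x$-components of the zeros of $H$.

Let $U=\{z\mid\mu>0\}$. By Lemma 1, $H$ is continuous everywhere and continuously differentiable on $U$, and $H'$ is bounded on bounded subsets of $U$.

**Lemma 2.** *(i) If $H(z^*)=0$, then*

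$$H(z)=H'(z)(z-z^*)+o(\|z-z^*\|)\qquad\text{as } z\to z^*,\ z\in U. \tag{7}$$

*(ii) If $z^*$ is any point at which all $V\in\partial H(z^*)$ are nonsingular, then $H'(z)^{-1}$ exists and is bounded for $z\in U$ near $z^*$.*

*Proof.* (i) A map $f$ that vanishes at $z^*$ and is continuously differentiable near $z^*$ satisfies $f(z)=f'(z)(z-z^*)+o(\|z-z^*\|)$. This covers every component of $H$ except the components $\phi\circ w_i$ with $w_i(z^*)=0$. For such an index it applies to $w_i$ itself:

$$w_i(z)=w_i'(z)(z-z^*)+o(\|z-z^*\|).$$

Multiply by the bounded row $\phi'(w_i(z))$. By (5), the left side becomes $\phi(w_i(z))$. The right side becomes $(\phi\circ w_i)'(z)(z-z^*)+o(\|z-z^*\|)$.

(ii) Otherwise there are $z^j\to z^*$ in $U$ and unit vectors $v^j$ with $H'(z^j)v^j\to0$. A subsequence of the bounded matrices $H'(z^j)$ then converges to a singular element of $\partial H(z^*)$. ∎

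## 3. Algorithm and Preliminaries

Fix $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$, and $\mu_0>0$ with $\gamma\mu_0<1/2$. Set

$$\theta(z)=\|H(z)\|^2,\qquad \beta(z)=\gamma\mu_0\min\{1,\|H(z)\|,\theta(z)\},\qquad c=2(1-2\gamma\mu_0). \tag{8}$$

Thus $0<\sigma c<1$, and $\beta$ is the function $\mu_0\rho$ of [1]. The Newton equation at $z\in U$, with unknown $d=(\Delta\mu,\Delta x,\Delta\lambda,\Delta\nu)$, is

$$H(z)+H'(z)d=\beta(z)e^\mu\mathbf e_1. \tag{9}$$

We abbreviate $\theta_k=\theta(z^k)$ and $\beta_k=\beta(z^k)$.

**Algorithm 3** ([1, Algorithm 4]).

*Step 1.* Take $z^0=(\mu_0,x^0,\lambda^0,\nu^0)$ with arbitrary $x^0,\lambda^0,\nu^0$, and put $k=0$.

*Step 2.* Find a solution $d^k$ of (9) at $z=z^k$.

*Step 3.* Let $\tau_k$ be the largest $\tau\in\{1,\delta,\delta^2,\dots\}$ for which

$$\theta(z^k+\tau d^k)\le(1-\sigma c\tau)\theta_k. \tag{10}$$

*Step 4.* Put $z^{k+1}=z^k+\tau_kd^k$, increase $k$ by one, and return to Step 2.

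We have omitted the stopping test $H(z^k)=0$, since the next lemma shows that it is never met.

**Lemma 4.** *If $z\in U$ and $d$ solves (9), then*

$$0<\beta(z)\le\mu+\Delta\mu\le\beta(z)+\mu^2/2, \tag{11}$$

$$\theta'(z)d\le-c\,\theta(z)<0. \tag{12}$$

*Consequently, as long as Step 2 can be carried out, Step 3 terminates, $\theta_k$ decreases, and $\mu_k\ge\beta_k>0$.*

*Proof.* Put $h=e^\mu-1$. Then $0<h\le\|H(z)\|$, so $\theta(z)$ and $\beta(z)$ are positive. The first row of (9) reads $\mu+\Delta\mu=\beta(z)+(e^{-\mu}-1+\mu)$, which gives (11). By (8), both $\beta(z)h$ and $\beta(z)h^2$ are at most $\gamma\mu_0\theta(z)$. Hence

$$\theta'(z)d=2H(z)^TH'(z)d=-2\theta(z)+2\beta(z)(h+h^2)\le-c\,\theta(z).$$

Clearly $\mu_0\ge\beta_0>0$. Suppose that $\mu_k\ge\beta_k>0$. By (12) and $\sigma<1$, inequality (10) holds for all small $\tau>0$. So Step 3 terminates, $\theta_{k+1}<\theta_k$, and $\beta_{k+1}\le\beta_k$. The number $\mu_{k+1}$ is a convex combination of $\mu_k$ and $\mu_k+\Delta\mu_k$, both of which are at least $\beta_k$. Thus $z^{k+1}\in U$ and $\mu_{k+1}\ge\beta_{k+1}>0$. ∎

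## 4. Global and Superlinear Convergence

**Theorem 5.** *Let $\{z^k\}$ be generated by Algorithm 3. If a subsequence converges to $z^*$ and the corresponding directions $d^k$ are bounded, then $H(z^*)=0$.*

*Proof.* Suppose that $\theta(z^*)>0$. Since $\theta_k\downarrow\theta(z^*)$, inequality (10) forces $\tau_k\to0$. Lemma 4 gives $\mu^*\ge\beta(z^*)>0$, so $\theta$ is continuously differentiable near $z^*$.

Let $k$ run through the subsequence. For large $k$ the trial step $\tau_k/\delta$ violates (10). The mean value theorem therefore gives points $\zeta^k\to z^*$ with $\theta'(\zeta^k)d^k>-\sigma c\,\theta_k$. Subtracting (12), we obtain

$$(1-\sigma)c\,\theta_k<\big(\theta'(\zeta^k)-\theta'(z^k)\big)d^k\to0,$$

a contradiction. ∎

The main theorem has all the conclusions of [1, Theorem 8].

**Theorem 6.** *Let $z^*$ be an accumulation point of a sequence $\{z^k\}$ generated by Algorithm 3, and let all $V\in\partial H(z^*)$ be nonsingular. Then $H(z^*)=0$, and*

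*(i) $\tau_k=1$ whenever $z^k$ is close enough to $z^*$;*

*(ii) $z^k\to z^*$;*

*(iii) $\|z^{k+1}-z^*\|=o(\|z^k-z^*\|)$ and $\mu_{k+1}=o(\mu_k)$.*

*Proof.* Consider $z\in U$ near $z^*$. By Lemma 2(ii), equation (9) has a unique solution $d(z)$, and $d(z)$ is bounded. So $H(z^*)=0$ by Theorem 5. As $H'(z)$ and its inverse are bounded, (7) gives a constant $C$ with

$$C^{-1}\|z-z^*\|\le\|H(z)\|\le C\|z-z^*\|. \tag{13}$$

In particular, $\beta(z)=O(\|z-z^*\|^2)$. By (9) and (7), the point $z^+=z+d(z)$ satisfies

$$z^+-z^*=H'(z)^{-1}\big[H'(z)(z-z^*)-H(z)+\beta(z)e^\mu\mathbf e_1\big]=o(\|z-z^*\|). \tag{14}$$

By (11), $z^+\in U$. Applying (13) at $z$ and at $z^+$ gives $\theta(z^+)=o(\theta(z))$.

Hence there is a ball about $z^*$ in which every $z\in U$ satisfies

$$\theta(z^+)\le(1-\sigma c)\theta(z),\qquad \|z^+-z^*\|\le\tfrac12\|z-z^*\|.$$

An iterate in this ball takes the unit step and stays in the ball. Some iterate enters the ball because $z^*$ is an accumulation point. This proves (i), (ii), and, by (14), the first part of (iii).

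Finally, for large $k$, the steps $k-1$ and $k$ are unit steps and $\theta_{k-1}\le1$. Then (11) gives $\mu_k\ge\gamma\mu_0\theta_{k-1}$ and $\mu_{k+1}\le\gamma\mu_0\theta_k+\mu_k^2/2$. Since $\mu_k\to\mu^*=0$,

$$\frac{\mu_{k+1}}{\mu_k}\le\frac{\theta_k}{\theta_{k-1}}+\frac{\mu_k}{2}\to0.\qquad∎$$

The proof of the main theorem is now complete. We turn to the two other claims of [1, Theorems 5 and 6]: that the iteration is always defined, and that its accumulation points are zeros of $H$ with no hypothesis on $\partial H$. Their setting is that of [1, Lemma 3(ii)], which requires full row rank of $B$ and the following condition.

**Assumption 7.** For every $x$, the matrix $F'(x)$ is nonsingular and $M(x)=G'(x)F'(x)^{-1}$ is positive definite.

**Remark 8.** Let $n=s=t=1$ and $A=B=1$.

(a) These hypotheses do not make $H'$ nonsingular on $U$, contrary to [1, Lemma 3(ii)]. Take $F(x)=G(x)=x$ and a point with $x=0$ and $\lambda\ge\mu>0$. By (4), the second and third rows of $H'(z)$ both equal $(0,1,0,0)$. The error is that $\partial\phi/\partial a$ can vanish, whereas [1, Lemma 1(iii)] asserts that it is positive.

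(b) Global convergence does need some hypothesis. Take $F(x)=1+x^2$, $G=0$, and $\delta=1/2$. Then $H$ has no zero, and $H'(z)$ is nonsingular for $z\in U$ with $x\ne0$. Start near the origin, with $\theta_0<2$ and $x^0$ transcendental. Each $x^{k+1}=x^k-\tau_k(1+(x^k)^2)/(2x^k)$ is again transcendental, so the iteration never breaks down. The inequality $\theta_k\le\theta_0$ bounds $\mu_k$, $x^k$, and $\lambda^k+\nu^k$. It also bounds $\lambda^k$, because $\liminf\theta\ge2$ as $|\lambda|\to\infty$ with $\mu$ and $x$ bounded. So the iterates have an accumulation point that is not a zero.

Theorem 5 needs only bounded directions, and Euler's identity supplies these even where $H'$ is singular.

**Lemma 9.** *Under Assumption 7, equation (9) is solvable at every $z\in U$, and its least-norm solution is bounded on bounded subsets of $U$.*

*Proof.* In (4) we have $0\le(1-p^2-q^2)/2\le1-p$. So we may write

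$$\phi'(w_i(z))=(-\kappa_ia_i,\ a_i,\ b_i),\qquad 0\le\kappa_i\le1,\quad a_i,b_i\ge0,\quad a_i+b_i>0.$$

The first row of (9) determines $\mu^+=\mu+\Delta\mu$. Replace the other unknowns by

$$u=F(x)+F'(x)\Delta x,\qquad \xi=\lambda+\Delta\lambda-\mu^+\kappa,\qquad \eta=\nu+\Delta\nu.$$

This substitution is invertible. By (5), the remaining rows of (9) become

$$a_i\xi_i+b_iA_iu=0\quad(1\le i\le s),\qquad Bu=0,\qquad Mu+g=A^T\xi+B^T\eta, \tag{15}$$

where $M=M(x)$ and $g=G(x)-MF(x)-\mu^+A^T\kappa$.

*Solvability.* Put

$$L=\{u\mid Bu=0,\ A_iu=0\text{ whenever }a_i=0\},\qquad N=M+\sum_{a_i>0}\frac{b_i}{a_i}A_i^TA_i.$$

Eliminating $\xi$ and $\eta$ reduces (15) to finding $u\in L$ with $Nu+g\perp L$. This is a square linear system on $L$, and it is nonsingular because $N$ is positive definite.

*Boundedness.* The first equations in (15) imply $\xi_iA_iu\le0$ for every $i$. Therefore

$$u^TMu+u^Tg=\xi^TAu\le0.$$

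On a bounded subset of $U$, the quantities $\mu^+$ and $g$ are bounded by (11). By continuity, $F'(x)^{-1}$ is bounded there and $M$ is uniformly positive definite. Thus $u$, $\Delta x$, and $\Delta\mu$ are bounded.

Suppose that the least-norm solutions $d^j$ at a bounded sequence $z^j\in U$ satisfy $\|d^j\|\to\infty$. Along a subsequence, $d^j/\|d^j\|$ tends to a unit vector $\bar d=(0,0,\bar\xi,\bar\eta)$. Then $(\xi^j,\eta^j)/\|d^j\|\to(\bar\xi,\bar\eta)$, and (15) gives $A^T\bar\xi+B^T\bar\eta=0$. Since $Bu^j=0$,

$$\sum_{i=1}^s\bar\xi_i\,A_iu^j=0.$$

For large $j$, each nonzero $\bar\xi_i$ has the same sign as $\xi_i^j$. All terms of the sum are then nonpositive, so all vanish. Whenever $\bar\xi_i\ne0$, we thus have $A_iu^j=0$ and $\xi_i^j\neq0$, and (15) gives $a_i^j=0$. Consequently,

$$H'(z^j)\bar d=\big(0,\ (a_i^j\bar\xi_i)_{i=1}^s,\ 0,\ -A^T\bar\xi-B^T\bar\eta\big)=0.$$

A least-norm solution is orthogonal to the kernel, so $\bar d^Td^j=0$ for large $j$. This contradicts $\bar d^Td^j/\|d^j\|\to1$. ∎

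**Theorem 10.** *Let Assumption 7 hold, and let Step 2 use the least-norm solution of (9). Then, from every starting point allowed in Step 1, Algorithm 3 generates an infinite sequence with $\mu_k\ge\beta_k>0$. Every accumulation point of this sequence is a zero of $H$.*

*Proof.* Lemmas 4 and 9 give the first assertion. By Lemma 9, the directions are bounded along every convergent subsequence, so Theorem 5 gives the second. ∎

The least-norm rule changes nothing when $H'(z^k)$ is nonsingular, which is the only case considered in [1]. No rank condition on $A$ or $B$ is required.

## 5. Conclusion

The superlinear convergence theorem of [1] follows from Euler's identity and elementary estimates for the Newton step. It requires only continuously differentiable data and an accumulation point at which all generalized Jacobians are nonsingular. When $G'F'^{-1}$ is everywhere positive definite, the same identity shows that least-norm Newton directions exist and are locally bounded. With these directions, the well-definedness and global convergence claims of [1] hold even though the Jacobian may be singular.

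## References

[1] F. Ma, G. Sheng, and Y. Yin, "A superlinearly convergent method for the generalized complementarity problem over a polyhedral cone," *Journal of Applied Mathematics*, vol. 2013, Article ID 671402, 2013.

[2] A. Fischer, "A special Newton-type optimization method," *Optimization*, vol. 24, pp. 269–284, 1992.

[3] C. Ma and X. Chen, "The convergence of a one-step smoothing Newton method for $P_0$-NCP based on a new smoothing NCP-function," *Journal of Computational and Applied Mathematics*, vol. 216, pp. 1–13, 2008.

[4] L. Qi, D. Sun, and G. Zhou, "A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities," *Mathematical Programming*, vol. 87, pp. 1–35, 2000.

[5] A. Fischer, "Solution of monotone complementarity problems with locally Lipschitzian functions," *Mathematical Programming*, vol. 76, pp. 513–532, 1997.

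[6] L. Qi and J. Sun, "A nonsmooth version of Newton's method," *Mathematical Programming*, vol. 58, pp. 353–367, 1993.

[7] L. Qi, "Convergence analysis of some algorithms for solving nonsmooth equations," *Mathematics of Operations Research*, vol. 18, pp. 227–244, 1993.

[8] B. Kummer, "Newton's method for non-differentiable functions," in *Advances in Mathematical Optimization*, pp. 114–125, Akademie-Verlag, Berlin, 1988.

[9] C. Clason and T. Valkonen, *Introduction to Nonsmooth Analysis and Optimization*, Chapter 14, arXiv:2001.00216.

[10] L. Qi, "Regular pseudo-smooth NCP and BVIP functions and globally and quadratically convergent generalized Newton methods for complementarity and variational inequality problems," *Mathematics of Operations Research*, vol. 24, pp. 440–471, 1999.

[11] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra and Its Applications*, vol. 112, pp. 189–193, 1989.

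[12] A. Forsgren and G. Sporre, "On weighted linear least-squares problems related to interior methods for convex quadratic programming," *SIAM Journal on Matrix Analysis and Applications*, vol. 23, pp. 42–56, 2001.

[13] C. Ding, F. Feng, and X. Li, "Semismooth Newton methods for degenerate polyhedral projection," arXiv:2607.12551, 2026.
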